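# On the Optimal Accuracy of Confidence Limits Based on Non-Stationary Spatial Data with Varying Expected Values

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Confidence limits are considered for the average expected value of $N$ observations on a rectangle in $\mathbb Z^d$. The distributions and the dependence structure may change freely from cell to cell. We assume $m$-dependence with known $m$, sides longer than a constant multiple of $m+1$, bounded central moments of order $2+\delta\ge3$, and a non-degenerate variance. The expected values are unknown and are restricted only by a bound $\varepsilon$ on the root mean square of their mixed differences of a fixed order. A slightly randomized estimator of the distribution of the sample mean is constructed. It does not use $\varepsilon$, and it gives confidence limits with coverage error

$$O(N^{-\delta/2}+\varepsilon N^{-1/2}+\varepsilon^2).$$

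As $\varepsilon\to0$, this order is shown to be optimal, at each one-sided level other than $1/2$, among translation equivariant limits that agree to first order with the normal approximation. In particular, arbitrary row and column effects cause no loss in the order of accuracy, while smooth surfaces and boundaries cause a loss which is determined exactly. Cramér's condition is not needed. The upper bound holds, up to logarithms, under exponential mixing.

*Key words:* coverage error, non-stationary random fields, varying expected values, minimax rates, Stein's method.

## 1. Introduction

Block resampling can estimate the distribution of a spatial sample mean without stationarity, provided that variation in the expected values can be told apart from noise. Ekström & Belyaev (2001) showed this for $m$-dependent lattice data whose expected values are constant or are sums of row and column effects. They also outlined a method, based on checkerboard contrasts, for the piecewise constant expected values that arise in classified maps. Smoothly varying expected values were treated by Ekström & Sjöstedt-de Luna (2004). For later work on variance estimation in such settings, see Ekström (2008), Chan (2022) and Yap (2026).

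These estimators are meant to produce confidence limits, so it is natural to ask how accurate such limits can be. For independent and identically distributed (i.i.d.) observations from a smooth distribution, high accuracy is obtained by inverting Edgeworth expansions (Hall, 1983; Abramovitch & Singh, 1985). Hall & Jing (1995) related the uniform coverage error in that case to the number of moments. Second-order results are available for independent heterogeneous data (Liu, 1988) and for stationary sequences (Götze & Künsch, 1996). Berry–Esseen bounds for studentized dependent sums are given by Zhang (2021), Jirak (2025) and Cai *et al.* (2026). We know of no published result that determines the attainable accuracy when the expected values, the distributions and the dependence all vary.

The present paper determines it, under the assumptions and for the class of limits described in the abstract. On a planar lattice with sides of comparable length the result is as follows.

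| Expected values | Optimal order of the coverage error |
|---|---|
| arbitrary row and column effects | $N^{-\delta/2}$ |
| the same, plus a surface of Hölder smoothness $s$ | $N^{-\min\{\delta,\,1+s,\,2s\}/2}$ |
| bounded and piecewise constant, with of the order of $\sqrt N$ boundary cells | $N^{-1/2}$ |

The term $\varepsilon^2$ arises because roughness can be mistaken for variance. This effect is familiar from variance estimation (Wang *et al.*, 2008). The term $\varepsilon N^{-1/2}$ arises because roughness that is correlated with the local variances can be mistaken for skewness. It produces the change of regime at $s=1$.

One cannot simply estimate the cumulants in an Edgeworth expansion. Even for independent observations, the fourth cumulant of the sum involves the sum of the squared variances. This cannot be estimated, since normal observations with randomly chosen variances look like an i.i.d. sample from a mixture. We instead build the correction from identities that contain only sums of monomials in the observations.

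Several ingredients are borrowed. The basic identity is that of Stein (1972), used with characteristic functions as in Tikhomirov (1980). The contrasts develop those of Ekström & Belyaev (2001), and multiplying separately formed contrasts is akin to the leave-out method of Kline *et al.* (2020). Hall (1992) made a polynomial correction monotone by adding a term of higher order, and Lahiri (1993) used slight smoothing to deal with lattice distributions.

Section 2 presents the estimator and the upper bound. Section 3 gives the lower bounds, and Section 4 treats classified maps. The lemmata are proved in the Appendix.

The following notation is used. $\Phi$ and $\phi$ are the standard normal distribution function and density, and $\mathrm i$ is the imaginary unit. Distances in $\mathbb Z^d$ are in the maximum norm. The letters $C$ and $c$ denote positive constants which may change from line to line. They depend only on $d,r,k,\delta,\tau_\delta,\gamma_0$, introduced below, and on an integer $n$ or a level $q$ when one occurs.

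## 2. Results

Let $\mathcal I=\prod_{l=1}^d\{1,\dots,n_l\}$ and $N=|\mathcal I|$. We observe $Y_i=\mu_i+X_i$, $i\in\mathcal I$, where $E[X_i]=0$. Let $\bar Y$ and $\bar\mu$ be the averages over $\mathcal I$, and let $\gamma=N\,Var[\bar Y]$. All distributions may depend on $\mathcal I$.

Fix an integer $m\ge0$ and put $D=(2m+1)^d$. Sites $i$ and $j$ are *neighbours*, written $i\sim j$, if their distance is at most $m$. In particular $i\sim i$. Two sets are *separated* if no site of one is a neighbour of a site of the other. Let $\nabla_l$ be the forward difference in direction $l$, and let $\nabla^r=\nabla_1^r\cdots\nabla_d^r$ for an integer $r\ge1$. The assumptions are:

**AM**$(r,\varepsilon)$: $\sum_i(\nabla^r\mu)_i^2\le\varepsilon^2N$, the sum being over the sites where the difference is defined.

**AD**$(m,\alpha)$: $|P(E\cap E')-P(E)P(E')|\le\alpha$ whenever the events $E$ and $E'$ are determined by the observations on two separated sets.

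**AL**$(\delta)$: $\delta\ge1$ and $E|X_i|^{2+\delta}\le\tau_\delta$ for all $i$.

**AV**: $\gamma\ge\gamma_0>0$.

*Remark.* **AD**$(m,0)$ is $m$-dependence, understood for sets of observations and not only for pairs. For $d=2$, row and column effects of any size satisfy **AM**$(r,0)$.

**Definition 1**
A *local form* is a homogeneous polynomial in $x=(x_i)_{i\in\mathcal I}$ whose coefficients are bounded by $CD^C$, and each of whose monomials involves a set of sites of diameter at most $CD$.

The first two examples are

$$S(x)=\sum_ix_i,\qquad V(x)=\sum_i\sum_{j\sim i}x_ix_j .$$

Let $A_jx$ be $x$ with the coordinates at all neighbours of $j$ set to zero. For any function $K$, put $\Delta_jK(x)=K(A_jx)-K(x)$.

To each local form $K$ of degree $v\ge2$ we attach a form $\hat K$ that is insensitive to the expected values. Consider a monomial $x_{\pi_1}\cdots x_{\pi_v}$ of $K$. For each direction $l$, and successively for $a=1,\dots,v$, choose a set $\mathcal Z_{a,l}\subset\{1,\dots,n_l\}$ of $r$ points. These points must be at distance more than $m$ from the $l$th coordinates of $\pi_1,\dots,\pi_v$ and from the sets already chosen in direction $l$. Subject to this, take them as near as possible to the $l$th coordinate of $\pi_1$. The choice is possible if $n_l\ge v(r+1)(2m+1)$.

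In direction $l$, take the functional "value at the $l$th coordinate of $\pi_a$, minus its Lagrange interpolant from $\mathcal Z_{a,l}$". Let $L_a$ be the tensor product of these $d$ functionals. Then $\hat K$ is obtained by replacing each monomial by $\prod_{a=1}^vL_a(x)$.

The form $\hat K$ is local. The coefficient of $x_{\pi_a}$ in $L_a$ is one. Every other site of $L_a$ has a coordinate in some $\mathcal Z_{a,l}$, so it is not a neighbour of any site of $L_{a'}$, $a'\ne a$. Expand the products and assign each term of $K-\hat K$ to the first such site that it contains. This gives

$$K-\hat K=\sum_jR_j^K,\qquad R^K_j=x_j\times(\text{a polynomial not involving any neighbour of }j).\tag{1}$$

We also put $R^S_j=x_j$.

Fix an integer $k\ge\max\{1,\delta-1\}$. Lemma 1 below constructs polynomials $Q_1(y),\dots,Q_k(y)$ whose coefficients are polynomials in $\hat V^{\pm1/2}$ and in finitely many forms $\hat K$. The first is

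$$Q_1(y)=\frac{3\hat K_1+(\hat K_1+\hat K_2+2\hat K_3)(y^2-1)}{6\hat V^{3/2}},$$

where $K_1=-\sum_jx_j\Delta_j\hat V$, $K_2=\sum_jx_j(\Delta_jS)^2$ and $K_3=\sum_jR_j^V\Delta_jS$. With $Q=Q_1+\dots+Q_k$, let

$$f(y)=y+Q(y)+\int_0^yQ'(s)^{2k}\,ds.\tag{2}$$

Since $\inf_s(1+s+s^{2k})>0$, $f$ is an increasing bijection of $\mathbb R$.

Evaluate all hatted forms at $Y/\sqrt N$, and let $Z$ be a standard normal r.v. independent of the data. Our estimator of the distribution function of $\sqrt N(\bar Y-\bar\mu)$ is

$$\hat F(s)=\Phi\Big(\sqrt{1-h^2}\,f\big(s/\hat V^{1/2}\big)+hZ\Big),\qquad h=\min\Big\{\frac{D^2\log N}{\sqrt N},\frac12\Big\},$$

with $\hat F=\Phi$ if $\hat V\le0$. The lower confidence limit at level $q$ is $\hat\theta_q=\bar Y-N^{-1/2}\hat F^{-1}(q)$. Put

$$\rho_N=N^{-\delta/2}+\varepsilon N^{-1/2}+\varepsilon^2 .$$

**Theorem 1**
*There is a constant $C$ such that, if* **AM**$(r,\varepsilon)$, **AD**$(m,\alpha)$, **AL**$(\delta)$ *and* **AV** *hold and $\min_ln_l\ge C(m+1)$, then the total variation distance between the law of $\hat F(\sqrt N(\bar Y-\bar\mu))$ and the uniform law on $(0,1)$ is at most*

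$$CD^C\rho_N+CN^C\alpha.\tag{3}$$

*In particular, $\sup_{0<q<1}|P(\hat\theta_q\le\bar\mu)-q|$ is bounded by (3).*

**Theorem 2**
*The constant in Theorem 1 can be chosen so that the following holds. Along any sequence satisfying its assumptions for which (3) tends to zero, $\hat V-\gamma\overset P\to0$ and*

$$\sqrt N(\bar Y-\hat\theta_q)/\sqrt\gamma\overset P\longrightarrow\Phi^{-1}(q),\qquad0<q<1.$$

*Moreover, $\sup_s|\hat F(s)-P(\sqrt N(\bar Y-\bar\mu)\le s)|\overset P\to0$.*

*Remark.* For fixed $m$ and $\alpha=0$, the bound is $O(\rho_N)$. If **AD**$(m,N^Ce^{-cm})$ holds for all $m$, take $m=\lceil\log^2N\rceil$. The bound is then $\rho_N$ times a power of $\log N$, provided the sides are long enough for this $m$.

*Remark.* For fixed $m$, one side of the rectangle may stay bounded, so the number of unknown effects may be proportional to $N$. The randomization then, as for any fixed $m$, moves the limits only by $O_P(N^{-1}\log N)$ when $\varepsilon\to0$. We have not tried to make the constants small, and no claim is made about performance in small samples.

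We now construct the $Q_j$, treating forms as symbols. Start from $S$, $V$ and $\hat V$. Let $H$ be $S$ or another unhatted symbol, and let $\nu=(\nu_J)\ne0$ be a multi-index over symbols already constructed. Define the local form

$$c_{H,\nu}=\sum_jR_j^H\prod_J(\Delta_jJ)^{\nu_J}.$$

If $e_S$ denotes the unit multi-index at $S$, then $c_{S,e_S}=-V$. Every other $c_{H,\nu}$ has degree at least three and is adjoined, together with its hat, as a new symbol. In accordance with (1), put $c_{S,0}=S$ and $c_{K,0}=K-\hat K$.

Let $\mathfrak A$ be the algebra of real polynomials in $\hat V^{\pm1/2}$, the remaining symbols, and a further variable $z$. The symbols are regarded as independent indeterminates. A symbol of degree $v\ge2$ has *weight* $v-2$, the variables $S$ and $z$ have weight zero, and weights add under multiplication. Write $y=S\hat V^{-1/2}$. For $T\in\mathfrak A$ free of $z$, and $a\in\mathfrak A$, define

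$$\Lambda_Ha=\sum_\nu\frac{c_{H,\nu}}{\nu!}\,e^{-zT}\partial^\nu(ae^{zT}).\tag{4}$$

**Lemma 1**
*The term with index $\nu$ in (4) has weight at least $|\nu|-1$. There are $Q_1,\dots,Q_k\in\mathfrak A$, where $Q_j$ has weight $j$ and involves only $S$ and hatted symbols, and finitely many non-zero $a_H\in\mathfrak A$, such that for $T=f(y)$ every term of*

$$\sum_H\Lambda_Ha_H-(T-z)\tag{5}$$

*has weight at least $k+1$. These elements of $\mathfrak A$ depend only on $k$.*

In the remaining lemmata the assumptions of Theorem 1 are in force. A quantity of order $N^C\alpha$ is called *negligible*, and $a\lesssim b$ means $a\le CD^Cb+CN^C\alpha$. We may assume that

$$N\ge1/c_*,\qquad D\le N^{c_*},\qquad\alpha\le N^{-1/c_*},\qquad D^{1/c_*}\varepsilon\le c_*,\tag{6}$$

where $c_*$ is a small constant chosen last. Otherwise (3) exceeds one when $C$ is large. The lemmata are used for only finitely many values of $n$, so $c_*$ may depend on $n$.

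Put $x=X/\sqrt N$ and $p=2+\delta$. Let $u=u(x)$ be the vector of the finitely many symbols that occur in $T$, in the $a_H$, and in the terms of (5) with $|\nu|\le k+1$. Unhatted symbols are evaluated at $x$, and hatted symbols at $x+\mu/\sqrt N$. In probability statements, a symbol stands for the corresponding coordinate of $u$. Thus $S=\sqrt N(\bar Y-\bar\mu)$. Let $\kappa$ be the vector of those coordinates of $u$ that have degree at least three.

The expected values enter $u$ only through the numbers $\beta=L_a(\mu)/\sqrt N$, one for each contrast used. A functional on $\mathbb Z$ with finite support that annihilates polynomials of degree less than $r$ is, by $r$ summations by parts, a combination of $r$th differences within the convex hull of its support. Hence $L_a(\mu)$ is a combination of values of $\nabla^r\mu$ within distance $CD$ of $\pi_a$, with coefficients at most $CD^C$. Summing over all contrasts, we get

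$$\sum\beta^2\lesssim\varepsilon^2,\qquad\sum|\beta|\lesssim\varepsilon\sqrt N,\tag{7}$$

and $|\beta|\le1$ by (6). Define polynomials $B_{H,\nu}(x)$ by

$$\sum_jR^H_j(\Delta_ju)^\nu=c_{H,\nu}(u)+B_{H,\nu}.\tag{8}$$

They vanish if all $\beta$ are zero. In particular $B_{S,0}=B_{S,e_S}=0$, and

$$B_{V,0}=\hat V(x+\mu/\sqrt N)-\hat V(x)=b_0+\sum_jb_jx_j,\qquad|b_0|+\sum_jb_j^2\lesssim\varepsilon^2,\quad\sum_j|b_j|\lesssim\varepsilon\sqrt N.\tag{9}$$

**Lemma 2**
*For any fixed $n$, the field $x$ can be changed on an event of probability $\lesssim N^{-\delta/2}$ so that* **AD**$(m,\alpha)$ *still holds, $E[x_j]=0$, $|x_j|\le1$, $E|x_j|^p\le CN^{-p/2}$, and*

$$E[V]\ge\gamma_0/2,\qquad P(\hat V<\gamma_0/4)\le CN^{-n},\qquad E\big[\min\{|\hat V-\gamma|,1\}\big]\lesssim N^{-1/12}+\varepsilon^2 .$$

From now on $x$ is this modified field. A r.v. or random vector is called *simple* if it is a function of at most $CD^C$ of the $x_j$ and is bounded by $CD^C$. For a polynomial $P$ in $x$, let $\|P\|$ be the sum of the expected absolute values of its terms. Put $\Gamma=1+|S|+\sum_jx_j^2$, so that $|u|\lesssim\Gamma$.

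**Lemma 3**

*(i) $E[|U|\Gamma^n]\lesssim E|U|$ for every simple $U$ and every $n$.*

*(ii) $\|B_{H,\nu}\|\lesssim\rho_N$ for $|\nu|\le k+1$, unless $(H,\nu)=(V,0)$.*

*(iii) $E|\kappa|\lesssim N^{-1/2}+\varepsilon^2$, and $\|\kappa^\nu\|\lesssim\rho_N$ for each fixed monomial $\kappa^\nu$ of weight at least $k+1$.*

**Lemma 4**
*Write $\omega=(s,w)$, where $s$ is the coordinate dual to $S$. There is a constant $c_0>0$ such that, for every simple $U$ and every $n$,*

$$|E[Ue^{\mathrm i\omega\cdot u}]|\lesssim|s|^{-n}E|U|\qquad\text{if }1\le|s|\le c_0\sqrt N/D^2\text{ and }|w|\le|s|^{3/2}.$$

For the proof we need a version of $T=f(y)$ whose derivative in $S$ is bounded. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1]$ and to zero on $[2,\infty)$. Put

$$T^*(u)=y+(T-y)\,\chi\big(M_1(1+|u|^2)^{M_0}|\kappa|^2\big).$$

Every term of $T-y$ contains a coordinate of $\kappa$. Choosing first $M_0$ and then $M_1$ large, we therefore have

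$$\tfrac12\hat V^{-1/2}\le\partial_ST^*\le C_1\qquad\text{on }\{\hat V\ge\gamma_0/8\},\tag{10}$$

for a constant $C_1\ge1$. A smooth function of $u$ is called *tempered* if it vanishes for $\hat V\le\gamma_0/8$ and if it and each of its derivatives are bounded by constant multiples of powers of $1+|u|$. Let $t_0=c_0\sqrt N/(2C_1D^2)$.

**Lemma 5**
*Let $F$ be a fixed tempered function, $U$ a simple r.v. and $W$ a simple random vector. Then, for every $n$ and $|t|\le t_0$,*

$$\big|E\big[UF(u+W)e^{\mathrm itT^*(u+W)}\big]\big|\lesssim(1+|t|)^{-n}E|U|.$$

*Proof of Theorem 1.* Let $\chi_0=\chi_0(\hat V)$ be smooth with values in $[0,1]$, equal to zero for $\hat V\le\gamma_0/8$ and to one for $\hat V\ge\gamma_0/4$. Put $\psi(t)=E[\chi_0e^{\mathrm itT^*}]$. We first show that

$$|\psi'(t)+t\psi(t)|\lesssim\rho_N(1+|t|)^{-1},\qquad|t|\le t_0.\tag{11}$$

Let $z=\mathrm it$ and $G_H=\chi_0a_He^{zT^*}$. Each derivative of $G_H$ is $e^{zT^*}$ times a polynomial in $z$ with tempered coefficients. The vector $u+\Delta_ju=u(A_jx)$ involves no neighbour of $j$. Hence, by (1),

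$$E\Big[\sum_H\sum_jR_j^H\,G_H(u+\Delta_ju)\Big]\quad\text{is negligible.}\tag{12}$$

Expand $G_H$ at $u$ up to order $k+1$ and use (8). The sum in (12) becomes

$$\chi_0(T^*-z)e^{zT^*}+I_1+I_2+I_3+I_4,$$

where $I_1,\dots,I_4$ are described below. The first term has expectation $-\mathrm i(\psi'+t\psi)$. It therefore suffices to bound each $|E[I_l]|$ by the right-hand side of (11).

$I_1$ is the Taylor remainder. It is a fixed linear combination of the terms

$$\sum_j\int_0^1(1-s)^{k+1}R_j^H(\Delta_ju)^\nu\,\partial^\nu G_H(u+s\Delta_ju)\,ds,\qquad|\nu|=k+2.$$

Both $|R_j^H|$ and $|\Delta_ju|$ are at most $CD^C$ times the largest $|x_i|$ within distance $CD$ of $j$. Since $k+3\ge p$ and $|x_i|\le1$, we have $E|R_j^H(\Delta_ju)^\nu|\lesssim N^{-p/2}$. Lemma 5 and summation over $j$ give the bound.

$I_2$ is the sum of the terms $B_{H,\nu}\,\partial^\nu G_H(u)/\nu!$. For $(H,\nu)\ne(V,0)$, apply Lemma 5 to each term of $B_{H,\nu}$ and use Lemma 3(ii). In (9), the constant $b_0$ is covered by Lemma 5 with $U=1$. For the linear part, $E[x_jG_V(u+\Delta_ju)]$ is negligible, and so, up to a negligible error,

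$$E[x_jG_V(u)]=-\int_0^1E\big[x_j\,\Delta_ju\cdot\operatorname{grad}G_V(u+s\Delta_ju)\big]\,ds.$$

By Lemma 5 the modulus of this is $\lesssim N^{-1}(1+|t|)^{-1}$. Multiplying by $|b_j|$ and summing gives $\varepsilon N^{-1/2}(1+|t|)^{-1}$.

$I_3$ collects the terms of $\sum c_{H,\nu}\partial^\nu G_H/\nu!$ in which a derivative falls on $\chi_0$. They vanish for $\hat V\ge\gamma_0/4$ and are bounded by fixed powers of $1+|t|$ and $1+|u|$. Since $|t|\le C\sqrt N$, the bound follows from the Cauchy–Schwarz inequality, Lemma 3(i), and Lemma 2 with $n$ large enough.

Finally, $I_4=\chi_0\mathcal E^*e^{zT^*}$, where $\mathcal E^*$ is (5) with $T^*$ in place of $T$ and with the sums restricted to $|\nu|\le k+1$. In a neighbourhood of $\{\kappa=0\}$ we have $T^*=T$. By Lemma 1, $\mathcal E^*$ there equals an element of $\mathfrak A$ whose terms have weight at least $k+1$. Apply Taylor's formula in $\kappa$ at $\kappa=0$, with integral remainder of order $k+1$. It writes $\chi_0\mathcal E^*$ as a finite sum of terms $z^l\kappa^\nu F(u)$, with $F$ tempered and $\kappa^\nu$ of weight at least $k+1$. Lemma 5, applied to each term of the polynomial $\kappa^\nu$, and Lemma 3(iii) give the bound. This proves (11).

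Let $\vartheta(t)=\psi(t)-e^{-t^2/2}$. By Lemma 2, $|\vartheta(0)|\lesssim\rho_N$. Also

$$\vartheta(t)=\vartheta(0)e^{-t^2/2}+\int_0^te^{(s^2-t^2)/2}\big(\psi'(s)+s\psi(s)\big)\,ds.$$

Thus $|\vartheta(t)|\lesssim\rho_N(1+|t|)^{-2}$ and $|\vartheta'(t)|\lesssim\rho_N(1+|t|)^{-1}$ for $|t|\le t_0$. For all $t$, $|\vartheta|+|\vartheta'|\lesssim1$ by Lemma 3(i).

Consider the law of $\sqrt{1-h^2}\,T^*+hZ$, weighted by $\chi_0$, and let $g$ be its density minus $\phi$. The Fourier transform of $g$ is $\tilde g(t)=e^{-h^2t^2/2}\vartheta(\sqrt{1-h^2}\,t)$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\|g\|_{L^1}\le C\big(\|\tilde g\|_{L^2}+\|\tilde g'\|_{L^2}\big)\lesssim\rho_N.$$

Here the range $|t|>t_0$ contributes less than any power of $1/N$, because $ht_0=c\log N$.

It remains to remove the cut-offs. By Lemma 2, $P(\chi_0\ne1)\lesssim\rho_N$. By Markov's inequality and Lemma 3(i) and (iii),

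$$P(\hat V>0,\ T^*\ne T)\le CE\big[(1+|u|)^C|\kappa|^{2k+2}\big]\lesssim\rho_N.$$

Outside these events and the event in Lemma 2, $\hat F(\sqrt N(\bar Y-\bar\mu))=\Phi(\sqrt{1-h^2}\,T^*+hZ)$. The theorem follows. □

*Proof of Theorem 2.* If the constant in (3) is large enough, Lemma 2 gives $\hat V-\gamma\overset P\to0$, and $h\to0$. Since $\gamma_0\le\gamma\le CD$, Lemma 3(iii) shows that the coefficients of $f(y)-y$ tend to zero in probability. Hence $\hat F(s\sqrt\gamma)\overset P\to\Phi(s)$, uniformly in $s$ by monotonicity, and the quantiles converge. Together with Theorem 1, this shows that $\sqrt N(\bar Y-\bar\mu)/\sqrt\gamma$ is asymptotically standard normal. The last claim follows. □

## 3. Lower bounds

In this section $\gamma_0\le1$, and $\tau_\delta$ exceeds a constant depending only on $\delta$. Let $\mathcal M_N$ be a set of arrays of expected values. Let $\mathcal P_N$ be the set of laws of *independent* observations that satisfy **AL**$(\delta)$ and **AV** and have $\mu\in\mathcal M_N$.

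**Definition 2**
A sequence of possibly randomized confidence limits $\hat\theta$ is *regular at level $q$* if adding a constant to all observations adds the same constant to $\hat\theta$, and if $\sqrt N(\bar Y-\hat\theta)/\sqrt\gamma\overset P\to\Phi^{-1}(q)$ uniformly over $\mathcal P_N$.

**Theorem 3**
*Let $\hat\theta$ be regular at a level $q\ne1/2$, and let $e_N=\sup_{\mathcal P_N}|P(\hat\theta\le\bar\mu)-q|$.*

*(i) Suppose that $\mathcal M_N$ contains all arrays with $\max_i|\mu_i|\le b_N$, where $0\le b_N\to0$. Then, for large $N$,*

$$e_N\ge c\,(N^{-\delta/2}+b_NN^{-1/2}+b_N^2).$$

*(ii) Suppose that $\mathcal M_N$ contains the arrays $\lambda1_{\mathcal A}$ for all $\lambda\in[0,1]$ and all subsets $\mathcal A$ of a set $\mathcal G$ of $g$ sites, where $\sqrt N=O(g)$ and $g=o(N)$. Then $e_N\ge cg/N$ for large $N$.*

*Proof.* Put $z_q=\Phi^{-1}(q)$. Suppose first that the observations are independent and normal, with variances in $[1,2]$. Their precision-weighted mean is independent of the residuals about it, and its variance is at least $1/N$. By equivariance, $\sqrt N\hat\theta$ is then distributed as a standard normal r.v. plus an independent r.v. Its density and each derivative of that density are thus bounded by absolute constants. For such laws, weak convergence implies pointwise convergence of the densities and their derivatives.

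We begin with the term $N^{-\delta/2}$ in (i). Let $F_0$ be the distribution function of $\sqrt N\hat\theta$ for i.i.d. standard normal data. By regularity, $F_0'(0)\to\phi(z_q)$. Add $a\sqrt N(\xi_i-\pi)$ to the $i$th observation, where the $\xi_i$ are independent Bernoulli$(\pi)$ r.v.s, $a=4/\phi(z_q)$ and $\pi=(a\sqrt N)^{-2-\delta}$. The new law belongs to $\mathcal P_N$ and has $\bar\mu=0$. With probability at least $1-N\pi$ all $\xi_i$ vanish, and then $\sqrt N\hat\theta$ is shifted by $-aN\pi$. For large $N$ the new coverage probability is therefore at least

$$F_0(aN\pi)-N\pi\ge F_0(0)+N\pi.$$

Hence $2e_N\ge N\pi=cN^{-\delta/2}$.

For the other terms, take $\mathcal G=\mathcal I$, $g=N$ and $b=\pm b_N$ in case (i), and take $b=1$ in case (ii). Put $s^2=b^2g/N$, which tends to zero. For $\lambda\in[1/4,3/4]$, let the $\xi_i$ be independent Bernoulli$(\lambda)$ on $\mathcal G$ and zero elsewhere. Given $\xi$, let the $Y_i$ be independent $N(b\xi_i,1+\xi_i)$. Let $F_\xi$ be the conditional distribution function of $\sqrt N\hat\theta$, and let $f_\xi=F'_\xi$. Put

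$$t_\lambda=\frac{b\lambda g}{\sqrt N},\qquad M=\frac b{\sqrt N}\sum_{i\in\mathcal G}(\xi_i-\lambda).$$

Each conditional law belongs to $\mathcal P_N$, with $\sqrt N\bar\mu=t_\lambda+M$. The unconditional law also belongs to $\mathcal P_N$, with $\sqrt N\bar\mu=t_\lambda$. Therefore

$$2e_N\ge\big|E[F_\xi(t_\lambda+M)-F_\xi(t_\lambda)]\big|=\Big|E[Mf_\xi(t_\lambda)]+\tfrac12E[M^2f'_\xi(t_\lambda)]+O(|s|^3)\Big|.\tag{13}$$

Let $\sigma_\lambda^2=1+\lambda$ in case (i) and $\sigma_\lambda^2=1$ in case (ii). By regularity and the first paragraph,

$$f_\xi(t_\lambda)\to\phi(z_q)/\sigma_\lambda,\qquad f'_\xi(t_\lambda)\to-z_q\phi(z_q)/\sigma_\lambda^2,$$

boundedly and in probability. Put $J(\lambda)=E[f_\xi(t_\lambda)]$. Differentiating both the Bernoulli probabilities and $t_\lambda$ gives

$$\frac b{\sqrt N}J'(\lambda)=\frac{E[Mf_\xi(t_\lambda)]}{\lambda(1-\lambda)}+s^2E[f'_\xi(t_\lambda)].$$

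Also $E[M^2]=\lambda(1-\lambda)s^2$ and $E[M^4]\le Cs^4$. Divide (13) by $\lambda(1-\lambda)$ and integrate over $\lambda$. By dominated convergence,

$$Ce_N\ge\left|\frac b{\sqrt N}\big(J(\tfrac34)-J(\tfrac14)\big)+s^2\Big(\frac{z_q\phi(z_q)}2\int_{1/4}^{3/4}\frac{d\lambda}{\sigma_\lambda^2}+o(1)\Big)\right|.$$

In case (i), $J(3/4)-J(1/4)$ tends to the same negative constant for either sign of $b$. We choose the sign for which the two terms have equal signs. In case (ii), $J(3/4)-J(1/4)\to0$ and $N^{-1/2}=O(s^2)$, so the second term dominates. □

**Corollary 1**
*Fix $m$ and $q\ne1/2$. Consider all laws satisfying* **AD**$(m,0)$, **AL**$(\delta)$ *and* **AV**, *on rectangles as in Theorem 1. Under* **AM**$(r,\varepsilon)$ *with $\varepsilon\to0$, the best order of the maximal coverage error among regular limits is $\rho_N$, and $\hat\theta_q$ attains it. For $d=2$ and $n_1\asymp n_2$, the same statement holds with the order*

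*(i) $N^{-\delta/2}$, if $\mu$ ranges over all sums of row and column effects;*

*(ii) $N^{-\min\{\delta,1+s,2s\}/2}$, if a term $\varphi(i_1/n_1,i_2/n_2)$ is added, where $\varphi$ ranges over a ball in the Hölder space of order $s\in(0,2r]$;*

*(iii) $N^{-1/2}$, if $\mu$ ranges over the arrays with values in $[0,1]$ that have at most $g\asymp\sqrt N$ boundary cells, that is, cells whose value differs from that of an adjacent cell.*

*Proof.* The contrasts annihilate constants, so $\hat\theta_q$ is equivariant, and it is regular by Theorem 2. Every array with $|\mu_i|\le2^{-rd}\varepsilon$ satisfies **AM**$(r,\varepsilon)$. The first claim and (i) thus follow from Theorems 1 and 3(i).

In (ii), $\nabla^r$ annihilates row effects, column effects, and polynomials of total degree less than $2r$. Taylor's formula gives $\varepsilon=O(N^{-s/2})$. Conversely, an array bounded by a small multiple of $N^{-s/2}$ is interpolated within the Hölder ball by smooth bumps with disjoint supports. So Theorem 3(i) applies.

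In (iii), $\nabla^r\mu$ vanishes except near boundary cells, so $\varepsilon^2=O(g/N)$. The lower bound is Theorem 3(ii), applied to a set of $\lfloor g/9\rfloor$ sites. □

## 4. An application to the accuracy of classified maps

Consider the setting of Section 4 in Ekström & Belyaev (2001). Pixel $i$ has an unknown true color $c_i$ and is given the color $c_i^\bullet$ by a classifier. The $c_i^\bullet$ are $m$-dependent. We assume that the matrix of cross-classification probabilities $(p_{ab})$ is known, is the same for all pixels, and has an inverse $(p^{ab})$. The joint distributions of the errors may vary freely over the map.

Fix colors $a$ and $b$, and let $Y_i=p_{ab}\sum_ep^{ea}I(c_i^\bullet=e)$. These r.v.s are bounded and have expected values $p_{ab}I(c_i=a)$. Thus $N\bar\mu$ is the expected number of pixels of color $a$ that are classified as $b$.

Let $g$ be the number of boundary pixels in the true map. Suppose that **AV** holds and that the sides are as in Theorem 1. Taking $r=k=1$ and $\delta=2$, we obtain

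$$\sup_q|P(N\hat\theta_q\le N\bar\mu)-q|=O\big((1+g)/N\big).$$

Only the explicit polynomial $Q_1$ is needed, and the boundaries need not be located. Ekström & Belyaev sketched a proof of consistency, without a rate, when $g=O(\min\{n_1,n_2\})$. Under that condition the error above is $O(N^{-1/2})$, and it tends to zero whenever $g=o(N)$. Theorem 3 uses normal observations, so we do not claim optimality within this discrete model.

## 5. Appendix

Two standard inequalities are used.

*Inequality A* (Doukhan, 1994, Section 1.2). If $U$ and $U'$ are determined by separated sets, then $|Cov(U,U')|$ is at most $C\alpha\|U\|_\infty\|U'\|_\infty$, and also at most $C\alpha^{1/3}\|U\|_3\|U'\|_3$.

After truncation, all r.v.s to which this is applied are bounded by $N^C$, and all sums have at most $N^C$ terms. Expectations over separated sets may therefore be factorized with a negligible total error.

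*Inequality B.* Let each $\zeta_j$ be centered and determined by the sites within distance $CD$ of $j$. If $|\zeta_j|\le b$ and $\sum_jE|\zeta_j|^2\le b^2$, where $b\le N^C$, then $E|\sum_j\zeta_j|^{2n}\lesssim b^{2n}$.

To see this, split the sites into $CD^C$ classes within which the determining sets are separated. In each class the moment differs negligibly from that for independent summands. For those, Rosenthal's inequality (Petrov, 1995, Chapter 2) bounds it by $C\{\sum E|\zeta_j|^{2n}+(\sum E|\zeta_j|^2)^n\}$.

*Proof of Lemma 1.* For $\nu\ne0$, the term in (4) is

$$\frac{c_{H,\nu}}{\nu!}\prod_J(\partial_J+z\,\partial_JT)^{\nu_J}a.$$

The coefficient has weight $\deg H+\sum_J\nu_J\deg J-2$. An operator with $J=S$ does not lower the weight, and one with $J\ne S$ lowers it by at most $\deg J-2$. The term therefore raises the weight of $a$ by at least

$$g(H,\nu)=\deg H-2+\nu_S+2(|\nu|-\nu_S)\ge|\nu|-1.$$

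Moreover $g(H,\nu)\ge1$ unless $(H,\nu)=(S,e_S)$, and $g(K,\nu)$ exceeds the weight of $K$ for $K\ne S$. By the same count, changing $T$ by terms of weight at least $j$ changes this term only in weights at least $j+g(H,\nu)$.

Suppose that the part of $T$ of weight zero is $y$. Write $\partial_y=\hat V^{1/2}\partial_S$. For homogeneous $a$ and $b$ we then have, up to terms of higher weight,

$$\Lambda_S(\hat V^{-1/2}b)=\Big(y-\frac V{\hat V}(z+\partial_y)\Big)b,\qquad\Lambda_Ka=(K-\hat K)a.\tag{14}$$

Start with $T=y$, $a_S=\hat V^{-1/2}$ and $a_V=z/\hat V$. By (14), the expression (5) has no term of weight zero.

Suppose that (5) has no terms of weight less than $j$, where $j\ge1$, and let $e$ be its part of weight $j$. Add $Q_j$ to $T$ and $\hat V^{-1/2}b$ to $a_S$, where $Q_j$ and $b$ have weight $j$ and are still to be chosen. The part of weight $j$ becomes

$$e^+=e-Q_j-z\frac V{\hat V}\partial_yQ_j+\Big(y-\frac V{\hat V}(z+\partial_y)\Big)b.$$

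Let $\hat e(y,z)$ be $e$ with every unhatted symbol other than $S$ replaced by its hat. With $Z$ standard normal and the symbols held fixed, write $E[\hat e(z+Z,z)]=\sum_l\bar e_lz^l$. Let $\mathrm{He}_l$ be the monic Hermite polynomials, for which $E[\mathrm{He}_l(z+Z)]=z^l$. Define

$$Q_j(y)=\sum_l\frac{\bar e_l}{l+1}\mathrm{He}_l(y).$$

Then $Q_j+z\partial_yQ_j-\hat e$ has expectation zero at $y=z+Z$. It therefore equals $\sum_{l\ge1}d_l(z)\mathrm{He}_l(y-z)$ for some coefficients $d_l(z)$. Put $b=\sum_{l\ge1}d_l(z)\mathrm{He}_{l-1}(y-z)$. The Hermite recursion gives

$$\hat e-Q_j-z\partial_yQ_j+(y-z-\partial_y)b=0.$$

Thus $e^+$ vanishes when each $K$ is replaced by $\hat K$. Hence $e^+=\sum_K(K-\hat K)f_K$, where each summand has weight $j$. Subtracting $f_K$ from $a_K$ removes $e^+$, by (14).

After $k$ steps the claim holds for $T=y+Q$. The integral in (2) has weight at least $2k\ge k+1$, so the claim also holds for $T=f(y)$.

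At the first step, $e=\hat V^{-3/2}\{K_1(1+zy)/2+(K_2/2+K_3)z^2\}$. This gives the formula for $Q_1$ in Section 2. □

*Proof of Lemma 2.* Let $\eta\le1$ be of the form $cD^{-C}$, to be fixed below, and put $m_j=E[x_jI(|x_j|>\eta/2)]$. Let $\xi_j$ be independent Bernoulli r.v.s, independent of the data and of $Z$, with success probabilities $2|m_j|/\eta\le(2/\eta)^pE|x_j|^p$. Define

$$x_j'=x_jI(|x_j|\le\eta/2)+(\eta/2)\,\mathrm{sign}(m_j)\,\xi_j.$$

Then $E[x_j']=0$, $|x_j'|\le\eta$, $\|x_j'\|_p\le2\|x_j\|_p$ and $P(x'\ne x)\lesssim N^{-\delta/2}$. Independent randomization at each site preserves **AD**$(m,\alpha)$.

Next, $E(x_j-x_j')^2\le C\eta^{-1}N^{-3/2}$, and $|E[V(x)]-\gamma|\le CN\alpha^{1/3}$ by Inequality A. By (6), $|E[V(x')]-\gamma|\lesssim N^{-1/4}$, and in particular $E[V(x')]\ge\gamma_0/2$.

Write $v(x)=\hat V(x+\mu/\sqrt N)$ and $x_j''=x_j'I(|x_j'|\le N^{-1/12})$. By (1) and (9), $E[v(x')]$ differs negligibly from $E[V(x')]+b_0$. Since $\|x_j'-x_j''\|_2\le CN^{-17/24}$, it follows that

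$$|E[v(x'')]-\gamma|\lesssim N^{-5/24}+\varepsilon^2 .$$

So $E[v(x'')]\ge\gamma_0/2$. Group the terms of $v(x'')$ by site and apply Inequality B with $b=CD^CN^{-1/12}$. For each fixed $l$ this gives

$$E\big|v(x'')-E[v(x'')]\big|^{2l}\lesssim N^{-l/6}.\tag{15}$$

Also $\sum_jP(x_j'\ne x_j'')\le CN^{-1/4}$. These bounds prove the last claim of the lemma.

The probability that $x'$ and $x''$ differ at $4n$ mutually non-neighbouring sites is at most $CN^{-n}$. Outside this event they differ at no more than $4nD$ sites, and then $|v(x')-v(x'')|\le CD^C\eta$, with $C$ independent of $\eta$. Choose $\eta$ so that this is at most $\gamma_0/8$. Markov's inequality, (15) with $l$ large, and (6) now give $P(v(x')<\gamma_0/4)\le CN^{-n}$. □

*Proof of Lemma 3.* (i) Delete from the sums in $\Gamma$ all neighbours of the sites on which $U$ depends. This changes $\Gamma$ by at most $CD^C$. What remains is determined by a set separated from those sites, and its moments are $\lesssim1$ by Inequality B. Now factorize.

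(ii) Apart from $B_{V,0}$, every non-zero $B_{H,\nu}$ is a sum of products of at least three factors $x_i$ or $\beta$, of which at least one is a $\beta$. The coefficients are at most $CD^C$, and each $\beta$ occurs in at most $CD^C$ products. A product with exactly one factor $\beta$ has expected modulus at most $C|\beta|/N$. A product with two factors $\beta$ and $\beta'$ is bounded by $\beta^2+\beta'^2$. The claim follows from (7).

(iii) Let $\Sigma_v=\sum_j|x_j|^v$. By the inequality of arithmetic and geometric means, the absolute values of the terms of a coordinate of degree $v\ge3$ have sum $\lesssim\Sigma_v+\varepsilon^2$. This gives the first claim. For weights $w_1,\dots,w_l$ with sum $w\ge k+1\ge\delta$, Hölder's inequality and $|x_j|\le1$ give

$$\prod_{a=1}^l\Sigma_{2+w_a}\le\Sigma_2^{\,l-1}\Sigma_{2+w}\le\Gamma^{l-1}\Sigma_p.$$

By (i), the expectation of this is $\lesssim N^{-\delta/2}$. Products that contain a factor $\varepsilon^2$ have expectation $\lesssim\varepsilon^2$, again by (i). □

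*Proof of Lemma 4.* Choose $\ell\le CD$ so that every monomial in $u$ has diameter at most $\ell-m$. Then $\Delta_ju$ depends only on sites within distance $\ell$ of $j$. Put

$$\xi_j=x_je^{\mathrm i\omega\cdot\Delta_ju},\qquad m_j=E[\xi_j].$$

Let $\bar\beta_j$ be the largest $|\beta|$ occurring in $\Delta_ju$. The coordinates of $u$ other than $S$ have degree at least two, so

$$\big|m_j-\mathrm isE[x_j\Delta_jS]\big|\le Cs^2D^2N^{-3/2}+CD^C|w|\big(N^{-3/2}+\bar\beta_j/N\big).$$

We have $\sum_jx_j\Delta_jS=-V$, and $|w|\le|s|N^{1/4}$ if $c_0\le1$. By (7),

$$\Big|\sum_jm_j+\mathrm isE[V]\Big|\le|s|\big(Cc_0+CD^CN^{-1/4}\big).$$

For small $c_0$, it follows that $|\sum_jm_j|\ge\gamma_0|s|/4$. Also $\sum_j|m_j|\le CD^C|s|$ and $\max_j|m_j|\le CD^C|s|N^{-3/4}$.

Let $\mathcal T$ be the set of $n$-tuples of sites that are more than $6\ell$ from each other and from the sites on which $U$ depends. The tuples outside $\mathcal T$ contribute at most $CD^C|s|^nN^{-3/4}$ to $(\sum_jm_j)^n$. Hence, by (6),

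$$\Big|\sum_{\mathcal T}m_{j_1}\cdots m_{j_n}\Big|\ge c|s|^n.\tag{16}$$

Let $\mathcal J$ be a non-empty set of entries of a tuple in $\mathcal T$. No monomial meets the neighbourhoods of two of them. So $u+\sum_{j\in\mathcal J}\Delta_ju$ is the value of $u$ after all these neighbourhoods have been set to zero. Therefore $Ue^{\mathrm i\omega\cdot u}\prod_{j\in\mathcal J}\xi_j$ is some $x_j$ times a function that involves no neighbour of $j$, and its expectation is negligible.

Put $\Xi=\sum_{\mathcal T}\prod_a(m_{j_a}-\xi_{j_a})$. Expanding the products, we get, up to a negligible error,

$$E[Ue^{\mathrm i\omega\cdot u}\,\Xi]=E[Ue^{\mathrm i\omega\cdot u}]\sum_{\mathcal T}m_{j_1}\cdots m_{j_n}.\tag{17}$$

In $E|\Xi|^2$, a pair of tuples contributes negligibly unless each entry of one is within $3\ell$ of an entry of the other. In that case the entries are matched one to one, and the expectation factorizes into $n$ covariances, each at most $C/N$ in modulus. There are at most $CD^CN^n$ such pairs. Thus $E|\Xi|^2\lesssim1$.

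Since $U$ and $\Xi$ are determined by separated sets, the modulus of the left-hand side of (17) is $\lesssim E|U|$. Division by (16) completes the proof. □

*Proof of Lemma 5.* For bounded $t$, the claim follows from Lemma 3(i). Let $|t|$ be large and put $L=|t|^\theta$, where $\theta>0$ is a small constant chosen below.

The function $F(u)(1-\chi(|u|^2/L^2))$ is bounded by $CL^{-l}(1+|u|)^{C+l}$ for every $l$. By Lemma 3(i) with $l\ge n/\theta$, its contribution has the required size. It remains to treat

$$g(u)=F(u)\chi(|u|^2/L^2)e^{\mathrm itT^*(u)}=\int\tilde g(\omega)e^{\mathrm i\omega\cdot u}\,d\omega.$$

By (10), for small $\theta$ we have, on the support of $g$,

$$2|t|^{-1/8}\le\partial_ST^*\le C_1,\qquad|\operatorname{grad}T^*|\le|t|^{1/8}/2.$$

Let $\Omega=\{\omega=(s,w):|t|^{7/8}\le|s|\le2C_1|t|,\ |\omega|\le|t|^{9/8}\}$. On $\Omega$, Lemma 4 applies to the simple r.v. $Ue^{\mathrm i\omega\cdot W}$, with any exponent. Since $\int_\Omega|\tilde g|$ is bounded by a fixed power of $|t|$, the contribution of $\Omega$ has the required size.

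For $\omega\notin\Omega$, the gradient of the phase $tT^*(u)-\omega\cdot u$ has length at least $\lambda$ on the support of $g$. Here $\lambda=|\omega|/2$ if $|\omega|>|t|^{9/8}$, and $\lambda=|t|^{7/8}$ otherwise. In both cases

$$|t|/\lambda\le C\lambda^{1/7},\qquad\lambda\ge c(|t|+|\omega|)^{7/9}.$$

The higher derivatives of the phase are at most $|t|$ times powers of $L$, and the derivatives of the amplitude are at most powers of $L$. Apart from powers of $L$, each integration by parts thus gains a factor $\lambda^{-1}(1+|t|/\lambda)\le C\lambda^{-6/7}$. After $l$ integrations by parts,

$$|\tilde g(\omega)|\le C_lL^{C_l}(|t|+|\omega|)^{-2l/3},$$

where $C_l$ does not depend on $\theta$. Choose first $l$ large, and then $\theta\le1/C_l$. Then $\int_{\Omega^c}|\tilde g|\le C|t|^{-n}$, and the lemma follows. □
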